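# DETECTING HARM BEFORE DATA POOLING: A SHORT PROOF OF SIGN RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A center that trains on a donor's data may end up with a worse model for its own population. Shen et al. (2026) prove that, in logistic regression, a score built from one donor gradient detects this harm once it exceeds a margin of order $n_1^{-1/2}$, where $n_1$ is the recipient's training size. Their proof uses ten lemmas, matrix Bernstein inequalities, and a Newton-decrement existence theorem. We prove the full theorem from two elementary lemmas, with McDiarmid's inequality as the only imported result. The argument rests on one observation: *the recipient's loss alone makes every objective in the problem strongly convex on the same ball*. The resulting constants are explicit. The same ball also shows that the comparison assumption of the original theorem follows from its other hypotheses.

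## 1 INTRODUCTION

Additional training data reduce estimation error, but data from a different population can also pull a model away from its target. A recipient $\boldsymbol N$ would therefore like to learn whether a donor $\boldsymbol M$ is harmful **before** the two train together. Shen et al. (2026) propose a score for this purpose. Their main guarantee, Theorem 1 (sign recovery), bounds the sampling errors of the score and of the true pooling effect, and concludes that both are positive above a margin.

That theorem involves three minimizers whose existence is not assumed: the recipient's fit, the pooled population optimum, and the pooled fit. The original proof, which is the only one we know, treats each with its own curvature argument. It then passes from the empirical score to the population score in two stages.

**One Ball for All Objectives.** Each pooled objective is a recipient objective plus a convex function, so it inherits any lower bound on the recipient's curvature. We establish one such bound on a fixed ball that is large enough to hold all three minimizers. The pooled Hessian never has to be estimated. The Hessian estimate behind this bound also controls the Fisher diagonal, after which the score error follows from one identity.

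Table 1: Ingredients of the two proofs.

| | Shen et al. (2026) | This paper |
|---|---|---|
| Lemmas | Ten | Two |
| Concentration tools | Matrix Bernstein, scalar Bernstein, McDiarmid | McDiarmid |
| Hessian concentration events | Recipient, diagonal, pooled | Recipient |
| Existence and location of minimizers | Coercivity, a boundary comparison, two uses of a Newton-decrement theorem | Lemma 2 |
| Score error | Two stages with five lemmas after Fisher concentration | One identity |
| Uniform comparison factor | Assumed (A4) | Proved |

## 2 Problem Setup

For $x\in\mathbb R^d$ and $y\in\{0,1\}$, let $\ell(x,y;\theta)=\log(1+e^{\theta^\top x})-y\,\theta^\top x$. Its expectations under the recipient law $P_N$ and the donor law $P_M$ are $R$ and $R_M$. There are three independent i.i.d. samples: $n_1$ fitting and $n_2$ validation examples from $P_N$, and $m$ examples from $P_M$. Their average losses are $\hat R$, $\hat R_{\rm val}$, and $\hat R_M$.

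Put $\omega=m/n_1$ and $\alpha=m/(n_1+m)$. After division by $1-\alpha$, the population and empirical pooled objectives are

$$L=R+\omega R_M,\qquad \hat L=\hat R+\omega\hat R_M .$$

Let $\theta_N^*,\hat\theta_N,\theta_P^*,\hat\theta_P$ minimize $R,\hat R,L,\hat L$, respectively, with no penalty. The pooling effect and its population version are

$$\Delta_{\rm true}=R(\hat\theta_P)-R(\hat\theta_N),\qquad \Delta^{\rm pop}_{\rm true}=R(\theta_P^*)-R(\theta_N^*).$$

A positive value means that pooling hurts.

## 3 Pre-Pooling Assessment

In the protocol of Shen et al. (2026), the donor's message determines $u=\nabla\hat R_M(\hat\theta_N)$. The recipient computes $v=\nabla\hat R_{\rm val}(\hat\theta_N)$ and $\hat D=\mathrm{diag}(1/\hat F_{jj})$, where $\hat F=\nabla^2\hat R(\hat\theta_N)$.

The population counterparts of $u$, $v$, and $\hat D$ are $\mu=\nabla R_M(\theta_N^*)$, $\nabla R(\theta_N^*)=0$, and $D=\mathrm{diag}(1/F_{jj})$, where $F=\nabla^2R(\theta_N^*)$. The score and its population version are

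$$\hat\Delta=-\alpha\,v^\top\hat Du+\tfrac12\alpha^2\,u^\top\hat Du,\qquad \Delta_{\rm pop}=\tfrac12\alpha^2\,\mu^\top D\mu . \tag{1}$$

When $\Delta_{\rm pop}>0$, the *comparison factor* is $\kappa=\Delta^{\rm pop}_{\rm true}/\Delta_{\rm pop}$.

## 4 Theoretical Analysis

Let $\rho$ bound the feature norms, let $\lambda$ be the least eigenvalue of $F$, and put $K=\rho^2/\lambda$. We begin at the population level.

**Proposition 1.** *Under A1–A3 and the local-shift condition of Appendix A.1, $L$ has a unique minimizer $\theta_P^*$, and*

$$r:=\rho\,\|\theta_P^*-\theta_N^*\|\le\frac12,\qquad \Delta^{\rm pop}_{\rm true}\ge\frac{16}{3K^2}\,\Delta_{\rm pop}.$$

Assumption A4 of Shen et al. (2026) asks for a positive lower bound on $\kappa$ that is uniform over a family of such donors. Proposition 1 supplies $\kappa_0=16/(3K^2)$, so A4 can be deleted.

**Finite-Sample Sign Recovery.** It remains to control the two sampling errors.

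**Theorem 1** (sign recovery, informal)**.** *Under the conditions of Appendix A.1, both $|\hat\Delta-\Delta_{\rm pop}|$ and $|\Delta_{\rm true}-\Delta_{\rm true}^{\rm pop}|$ are $O\big(K^2\sqrt{\log(4/\delta)/n_1}\big)$ with probability at least $1-2\delta$. On that event, $\hat\Delta$ and $\Delta_{\rm true}$ are positive whenever $\Delta_{\rm pop}$ exceeds an explicit margin of order $n_1^{-1/2}$.*

Appendix A.4 contains the formal statement and its proof. Appendix A.5 checks that it implies every assertion of the original theorem.

## 5 Related Work

**Sign Recovery.** The score, the theorem, and the hypotheses are due to Shen et al. (2026). We retain two of their short arguments and prove them again here. The bounded-difference argument that their Lemma 4 applies to the donor gradient serves us for all gradients and for the Hessian. Our Taylor bound for $\Delta_{\rm true}$ follows their Lemma 10.

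**Convex Localization.** Trapping the minimizer of a convex function inside a ball is classical; see Hjort & Pollard (1993, Lemma 2) and Chardon et al. (2024, Lemma 3). Kuchibhotla (2018) gives deterministic bounds around an arbitrary base point. Shen et al. also use ball arguments, in their Lemma 8 and in their asymptotic analysis of vanishing shifts. Our Lemma 2 is a standard result of this kind. Our contribution is to let one recipient curvature bound serve all three minimizers, at finite sample sizes and a fixed shift.

**Logistic Curvature.** The multiplicative Hessian comparison in equation 3 is from Bach (2010). Ostrovskii & Bach (2021) combine such comparisons with concentration at the population optimum, and Fisher et al. (2022) do so to bound the error of empirical influence functions. We use the same idea, but need only the comparison itself, which has a one-line proof.

## 6 Conclusion

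Sign recovery follows from concentration at two deterministic points and strong convexity on one ball. This argument gives explicit constants and makes the comparison assumption unnecessary. The asymptotic bootstrap and decision-cost results of Shen et al. (2026) are separate theorems and are not treated here.

## A Theoretical Appendix

### A.1 Hypotheses of Proposition 1 and Theorem 1

We use the first three assumptions of Shen et al. (2026). Neither label law has to be logistic.

- **(A1)** $R$ has a minimizer $\theta_N^*\in\mathbb R^d$.
- **(A2)** $\|x\|\le\rho$ almost surely under $P_N$ and $P_M$.
- **(A3)** The least eigenvalue $\lambda$ of $F$ is positive.

**Sample-Size and Local-Shift Conditions.** The local-shift condition is the original one:

$$s_{\rm loc}:=\omega\rho\|\mu\|/\lambda\le\tfrac16 .$$

For $\delta\in(0,1)$, define

$$\tau=1+\sqrt{2\log(4/\delta)},\qquad \gamma=\frac{K\tau}{\sqrt{n_1}},\qquad b=\frac{3\gamma}{\sqrt{1-\alpha}} .$$

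Our sample-size condition is $b<\frac12$. It implies $\gamma<\frac16$, which is all that the score bound needs. The conventions that $\omega$ is fixed and $n_2\ge cn_1$ are used only to express the bounds as rates.

**Normalization.** The substitution $x\mapsto x/\rho$, $\theta\mapsto\rho\theta$ preserves losses, divides gradients by $\rho$, and divides Hessians by $\rho^2$. It therefore preserves $K$, $s_{\rm loc}$, $r$, and all four $\Delta$'s. In the proofs we take $\rho=1$, so that $K=1/\lambda$, and write

$$\mathcal B=\{\theta:\|\theta-\theta_N^*\|\le1\}.$$

**Derivatives of the Loss.** With $\sigma$ the sigmoid, $\nabla\ell=(\sigma(\theta^\top x)-y)x$ and $\nabla^2\ell=\sigma'(\theta^\top x)xx^\top$. Hence

$$\|\nabla\ell\|\le1,\qquad \nabla^2\ell\succeq0,\qquad \|\nabla^2\ell\|_{\rm op}=\|\nabla^2\ell\|_{\rm Frob}\le\tfrac14 . \tag{2}$$

These bounds justify differentiation under expectations. They also show that $\lambda\le\frac14$ and that every average of losses is convex with a $\frac14$-Lipschitz gradient. Since $|(\log\sigma')'|=|1-2\sigma|\le1$, every such average $f$, empirical or population, satisfies

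$$e^{-\|\theta-\theta_N^*\|}\,\nabla^2f(\theta_N^*)\preceq\nabla^2f(\theta)\preceq e^{\|\theta-\theta_N^*\|}\,\nabla^2f(\theta_N^*). \tag{3}$$

### A.2 Concentration and Localization Lemmas

We use McDiarmid's (1989) inequality in the following form. If $\phi$ is a function of $k$ independent variables, and changing any one of them changes $\phi$ by at most $h$, then $\Pr[\phi>\mathbb E\phi+t]\le\exp(-2t^2/(kh^2))$ for $t>0$.

**Lemma 1** (concentration)**.** *Let $Z_1,\dots,Z_k$ be independent random vectors of norm at most $1$ in a Euclidean space. With probability at least $1-\delta/4$, $\|\sum_i(Z_i-\mathbb EZ_i)\|\le\tau\sqrt k$.*

*Proof.* Call this norm $\phi$. By independence, $\mathbb E\phi^2=\sum_i\mathbb E\|Z_i-\mathbb EZ_i\|^2\le k$, so $\mathbb E\phi\le\sqrt k$. Apply McDiarmid's inequality with $h=2$ and $t=\sqrt{2k\log(4/\delta)}$. □

**Lemma 2** (localization)**.** *Let $f$ be convex and $C^2$ on $\mathbb R^d$, with $\nabla^2f\succeq(\lambda/3)I$ on $\mathcal B$. Suppose that $\|\nabla f(z)\|\le\lambda t/3$ and $\|z-\theta_N^*\|+t<1$. Then $f$ has a unique minimizer, and it lies within distance $t$ of $z$.*

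*Proof.* Fix a unit vector $w$. For $t<s\le1-\|z-\theta_N^*\|$, the segment from $z$ to $z+sw$ lies in $\mathcal B$, so $\frac{d}{ds}f(z+sw)\ge\lambda(s-t)/3>0$. By convexity, the derivative is positive for all $s>t$. Thus minimizing $f$ over $\mathbb R^d$ is the same as minimizing it over the closed ball of radius $t$ about $z$. That ball is compact, and $f$ is strictly convex on it. □

### A.3 Proof of Proposition 1

*Proof.* By equation 3, $\nabla^2L\succeq\nabla^2R\succeq(\lambda/3)I$ on $\mathcal B$. Also $\|\nabla L(\theta_N^*)\|=\omega\|\mu\|=\lambda s_{\rm loc}$. Lemma 2 at $z=\theta_N^*$ gives a unique $\theta_P^*$ with $r\le3s_{\rm loc}\le\frac12$.

The gradient of $L$ is $\frac{1+\omega}4$-Lipschitz and vanishes at $\theta_P^*$. Hence $\omega\|\mu\|\le(1+\omega)r/4$, that is, $\alpha\|\mu\|\le r/4$. Since $F_{jj}\ge\lambda$, this gives $\Delta_{\rm pop}\le r^2/(32\lambda)$. Strong convexity of $R$ on $\mathcal B$ now yields

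$$\Delta^{\rm pop}_{\rm true}\ge\frac{\lambda r^2}{6}\ge\frac{16\lambda^2}{3}\,\Delta_{\rm pop}.\qquad\square$$

### A.4 Formal Statement and Proof of Theorem 1

**Theorem 1** (sign recovery, formal statement)**.** *Assume A1–A3.*

*(i) Suppose $\gamma<\frac16$. With probability at least $1-\delta$, the fit $\hat\theta_N$ exists and is unique, every $\hat F_{jj}$ is positive, and*

$$|\hat\Delta-\Delta_{\rm pop}|\le\varepsilon:=\alpha\tau\left(\frac{7K^2}{\sqrt{n_1}}+\frac{2K}{\sqrt{n_2}}\right).$$

*(ii) Suppose $b<\frac12$ and $s_{\rm loc}\le\frac16$. With probability at least $1-\frac54\delta$, the conclusions of (i) hold, the fit $\hat\theta_P$ exists and is unique, and*

$$|\Delta_{\rm true}-\Delta^{\rm pop}_{\rm true}|\le\varepsilon_{\rm res}:=\frac{rb}4+\frac{b^2}8 .$$

*(iii) On the event in (ii), if $\Delta_{\rm pop}>\max\{\varepsilon,\varepsilon_{\rm res}/\kappa\}$, then $\hat\Delta>0$ and $\Delta_{\rm true}>0$.*

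*Proof.* For part (i), omit every statement about $\theta_P^*$ or $\hat\theta_P$.

*Step 1 (concentration).* By equation 2 and Lemma 1, each of the following four bounds at $\theta_N^*$ fails with probability at most $\delta/4$. Here $\tau/\sqrt{n_1}=\lambda\gamma$, and the second bound uses $Z_i=4\nabla^2\ell_i$ with the Frobenius norm.

$$\|\nabla\hat R\|\le\lambda\gamma,\quad \|\nabla^2\hat R-F\|_{\rm Frob}\le\frac{\lambda\gamma}4,\quad \|\nabla\hat R_{\rm val}\|\le\frac{\tau}{\sqrt{n_2}},\quad \|\nabla\hat R_M-\mu\|\le\frac{\tau}{\sqrt m}. \tag{4}$$

Likewise, $n_1\nabla\hat L(\theta_P^*)$ is a sum of $n_1+m$ independent gradients whose means add to $n_1\nabla L(\theta_P^*)=0$. Except with probability $\delta/4$, therefore,

$$\|\nabla\hat L(\theta_P^*)\|\le\tau\sqrt{n_1+m}\,/\,n_1=\lambda b/3. \tag{5}$$

A union bound gives the stated probabilities. The rest of the proof is deterministic.

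*Step 2 (one ball).* Since $F\succeq\lambda I$, equation 4 places $\nabla^2\hat R(\theta_N^*)$ between $(1\pm\gamma/4)F$, and hence between $e^{\pm\gamma/2}F$. By equation 3, for every $\theta$,

$$e^{-\gamma/2-\|\theta-\theta_N^*\|}F\preceq\nabla^2\hat R(\theta)\preceq e^{\gamma/2+\|\theta-\theta_N^*\|}F. \tag{6}$$

As $e^{13/12}<3$, we obtain $\nabla^2\hat L\succeq\nabla^2\hat R\succeq(\lambda/3)I$ on $\mathcal B$. Apply Lemma 2 to $\hat R$ at $\theta_N^*$ with $t=3\gamma<1$, and to $\hat L$ at $\theta_P^*$ with $t=b$, noting that $r+b<1$. Both fits exist and are unique, and

$$\|\hat\theta_N-\theta_N^*\|\le3\gamma\le b,\qquad \|\hat\theta_P-\theta_P^*\|\le b. \tag{7}$$

*Step 3 (the score).* Equation 6 at $\hat\theta_N$ places each ratio $F_{jj}/\hat F_{jj}$ between $e^{\pm7\gamma/2}$. By convexity and $e^{7/12}<2$, we have $e^{7\gamma/2}\le1+6\gamma$ for $0\le\gamma\le\frac16$. Thus

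$$\|\hat D-D\|_{\rm op}\le6\gamma/\lambda,\qquad \|\hat D\|_{\rm op}\le2/\lambda .$$

Moving from $\theta_N^*$ to $\hat\theta_N$ changes each average gradient by at most $3\gamma/4$. Moreover, $\alpha/\sqrt m=\sqrt m/(n_1+m)\le1/(2\sqrt{n_1})$. Equation 4 therefore gives

$$\|v\|+\alpha\|u-\mu\|\le\frac{\tau}{\sqrt{n_2}}+\frac{\lambda\gamma}2+\frac{3\gamma}2\le\frac{\tau}{\sqrt{n_2}}+2\gamma .$$

By equation 1,

$$\hat\Delta-\Delta_{\rm pop}=-\alpha\,v^\top\hat Du+\tfrac12\alpha^2(u-\mu)^\top\hat D(u+\mu)+\tfrac12\alpha^2\mu^\top(\hat D-D)\mu .$$

Since $\|u\|,\|\mu\|,\alpha\le1$, its absolute value is at most $\frac{2\alpha}\lambda\big(\frac{\tau}{\sqrt{n_2}}+2\gamma\big)+\frac{3\alpha\gamma}\lambda=\varepsilon$. This proves (i).

*Step 4 (the true effect and the signs).* Expand $R(\hat\theta_P)$ about $\theta_P^*$ and $R(\hat\theta_N)$ about $\theta_N^*$, where the gradient vanishes:

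$$\Delta_{\rm true}-\Delta^{\rm pop}_{\rm true}=\nabla R(\theta_P^*)^\top(\hat\theta_P-\theta_P^*)+q_P-q_N .$$

By equations 2 and 7, both remainders $q_P,q_N$ lie in $[0,b^2/8]$, and $\|\nabla R(\theta_P^*)\|\le r/4$. This proves (ii). Under the margin in (iii), $\hat\Delta\ge\Delta_{\rm pop}-\varepsilon>0$ and $\Delta_{\rm true}\ge\kappa\Delta_{\rm pop}-\varepsilon_{\rm res}>0$. □

### A.5 Recovering the Original Statement

**Hypotheses.** Let $\Lambda=d+\log((d+1)/\delta)$. For a sufficiently large absolute constant $C$, the sample-size conditions of Shen et al. (2026) include

$$n_1\ge CK^2\Lambda,\qquad n_1+m\ge\frac{Ce^{2r}K^2\Lambda}{(1-\alpha)^2}.$$

The second implies $(1-\alpha)n_1\ge CK^2\Lambda$. We also have

$$\tau^2\le2+4\log(4/\delta)<5\big(1+\log(2/\delta)\big)\le5\Lambda.$$

For $C\ge180$, the two original conditions thus give $\gamma<\frac16$ and $b<\frac12$, respectively. Our events include the existence of the fits, so conventions for samples on which fitting fails play no role.

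**Rates.** With $\omega$ fixed and $n_2\ge cn_1$,

$$\varepsilon\le\Big(7K^2+\frac{2K}{\sqrt c}\Big)\frac{\tau}{\sqrt{n_1}},\qquad \varepsilon_{\rm res}\le\frac b4\le K\sqrt{1+\omega}\,\frac{\tau}{\sqrt{n_1}} .$$

Since $K\ge4$ and $\tau^2\le9(d+\log(d/\delta))$, both are $O\big(\lambda^{-2}\sqrt{(d+\log(d/\delta))/n_1}\big)$, with constants depending only on $\rho$, $c$, and $\omega$. This is the original rate, including its dependence on conditioning. The dimension does not appear explicitly in our bounds, although $d\lambda\le\operatorname{tr}F\le\rho^2/4$ forces $K\ge4d$. The formula for $\varepsilon_{\rm res}$ also retains the original refinement $O(r/\sqrt{n_1}+1/n_1)$.

**Probability and Margin.** The original theorem asserts probability $1-\delta$ for the score bound and $1-2\delta$ for the two bounds jointly. It recovers the sign when $\Delta_{\rm pop}>2\max\{\varepsilon,\varepsilon_{\rm res}/\kappa\}$. Parts (i)–(iii) imply each of these claims. By Proposition 1, replacing $\kappa$ with $16/(3K^2)$ and $r$ with $\frac12$ makes the margin uniform over all donors that satisfy A2 and the local-shift condition.
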